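\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sh}[2]{#1\langle #2\rangle}

\title{On the exact condition for generalizing asserting nogoods\\ in temporal ASP solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero, Schaub and Strauch proved that, if a temporal logic program is \emph{internal} with respect to its initial assignment, then every constraint learned by an ASP solver can be copied to all time steps.
We obtain this conclusion from a strictly weaker hypothesis, \emph{weak internality}.
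It is necessary and sufficient for a solver that completes unit propagation before each decision and may use arbitrary decisions and any asserting learning scheme.
Sufficiency thus covers First-UIP learning, while necessity is proved with the decision scheme.
The condition admits planning encodings with idle steps and release times that are not internal, and it cannot be expressed by the transition graph alone.
Deciding it is PSPACE-complete, as is deciding the earlier condition.
In contrast, if copied constraints take part in the learning of later solver calls, it is undecidable whether all learned constraints can be copied, even for First-UIP learning.

\medskip\noindent
\textbf{Keywords:} Answer Set Programming, Constraint Learning, Temporal Reasoning
\end{abstract}

\section{Introduction}\label{sec:intro}

A temporal problem in Answer Set Programming (ASP) is usually solved by unrolling one set of rules over a finite horizon.
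The solver may then have to learn the same constraint once for each time step.
Copying a learned constraint to the other steps avoids this work, but the copy can be wrong near the ends of the horizon.
The main theorem of Romero, Schaub and Strauch~\cite[Theorem~6]{rss} states that all copies are correct if the program is \emph{internal} with respect to (wrt) the initial assignment.
This means that every path from an initial state can be prolonged indefinitely in both directions.

That theorem treats every resolvent of the program as a constraint that might be learned.
We study the constraints that conflict analysis can actually produce, and obtain a strictly weaker hypothesis.
A path need not be prolongable, as long as unit propagation repairs it into one that is.
We call such programs \emph{weakly internal}.
Theorem~\ref{thm:main} shows that they are exactly the programs for which all learned constraints generalize, where we range over all decisions and all asserting learning schemes, and propagation is completed before each decision.
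For First-UIP learning alone the condition is sufficient, and we do not claim that it is necessary.

Section~\ref{sec:example} illustrates the idea, and Section~\ref{sec:background} fixes the notation and the solver model.
In Section~\ref{sec:learn} we show that internality cannot be weakened for resolvents, and we determine which minimal entailed constraints are learnable.
Section~\ref{sec:main} contains the main theorem and an application to planning with release times.
In Section~\ref{sec:complexity} we show that weak internality is PSPACE-complete.
Section~\ref{sec:multi} treats solvers that learn from previously copied constraints.
For them we give a sufficient condition and prove that the exact question is undecidable.
Section~\ref{sec:conclusion} concludes, and the proofs are in Appendix~\ref{app:proofs}.

Copying learned clauses along the time axis goes back to Shtrichman~\cite{sht}.
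Ivrii and Strichman~\cite{is} keep track of how far each derivation can be moved, and the system \emph{ginkgo}~\cite{ginkgo} validates each generalized constraint by a separate proof.
To our knowledge, the condition of~\cite{rss} is the most general one so far that needs neither tracking nor validation.
From the theory of clause learning we take the notions of empowerment~\cite{pd} and absorption~\cite{aft}, and the fact that asserting clauses are empowering.
Our repair procedure is modeled on the SLUR algorithm~\cite{slur}.
Testing the strength of unit propagation by unit propagation itself is also the idea behind the coNP upper bound~\cite{babka} for propagation completeness~\cite{bms}.
Those results concern a single finite formula, whereas our condition ranges over all horizons and restricts only the constraints that would exclude a plan.

\section{An example}\label{sec:example}

In the following program $\Pi_1$, a primed atom refers to the previous step:
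\[
\begin{array}{l@{\qquad\qquad}l}
\{a;b;o\}\leftarrow & \bot\leftarrow o,\neg d\\
c\leftarrow & \bot\leftarrow \neg a',a,\neg o,b\\
d\leftarrow c' & \bot\leftarrow \neg a',a,\neg o,\neg b
\end{array}
\]
All atoms are initially false.
The atoms $c$ and $d$ form a clock, which makes the action $o$ available from step~2 on.
The last two constraints together say that $a$ can only become true through $o$.
A solver discovers this by search, and learns for instance $\bot\leftarrow\neg a_2,a_3,\neg o_3$.

The initial state lacks $c$ and therefore has no predecessor, so $\Pi_1$ is not internal.
Indeed, resolution derives $\bot\leftarrow\neg c_1$, whose copy at step~0 excludes every plan.
But the solver never learns this constraint, because it makes $c_1$ true before its first decision.
We shall see that everything it does learn from $\Pi_1$ can be copied to all steps.

Now obtain $\Pi_2$ from $\Pi_1$ by replacing the fact $c\leftarrow$ with the rules $c\leftarrow b$ and $c\leftarrow\neg b$.
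The transitions are unchanged.
This time the solver can decide that $c_1$ is false, reach a conflict, and learn $\bot\leftarrow\neg c_1$.
Hence no property of the transition graph can tell exactly when learned constraints generalize.

\section{Background}\label{sec:background}

\paragraph{Nogoods.}
A \emph{literal} is $\T v$ or $\F v$ for a Boolean variable $v$, and $\overline\sigma$ is the complement of a literal~$\sigma$.
A \emph{nogood} is a finite set of literals, and an \emph{assignment} is a set of literals without a complementary pair.
Under an assignment $Q$, a literal $\sigma$ is true if $\sigma\in Q$, false if $\overline\sigma\in Q$, and unassigned otherwise.
An assignment \emph{violates} the nogoods that it contains.
A \emph{solution} of a set $\Delta$ of nogoods is a total assignment that violates none of them, and $\Delta$ \emph{entails} $\delta$ if no solution contains $\delta$.
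The \emph{resolvents} of $\Delta$ are the nogoods obtained from it by zero or more resolution steps.

An assignment $Q$ is \emph{closed} for a nogood if some literal of the nogood is false under $Q$ or at least two are unassigned.
It is closed for $\Delta$ if it is closed for every member.
Thus the total closed assignments are the solutions.
\emph{Unit propagation} adds $\overline\sigma$ when $\sigma$ is unassigned and belongs to a nogood, the \emph{reason}, whose other literals are true.
The next fact follows by induction on the propagation steps.

\begin{fact}\label{fact:closed}
If $Q$ is closed for $\Delta$, then unit propagation from a subset of $Q$ stays inside $Q$ and violates no nogood of $\Delta$.
\end{fact}

\paragraph{Temporal programs.}
We follow~\cite{rss}.
A \emph{temporal program} $\Pi$ over a finite set $\A$ consists of normal rules, choice rules and integrity constraints over $\A\cup\A'$, where $\A'=\{a'\mid a\in\A\}$.
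Heads belong to $\A$, and every integrity constraint mentions an atom of $\A$.
We assume that every atom of $\A$ occurs in $\Pi$.
A \emph{state} is a subset of $\A$.
Let $\mathit{trans}(\Pi)$ be $\Pi$ together with the rules $\{a'\}\leftarrow$ for $a\in\A$.
The \emph{transition graph} has an edge from a state $X$ to a state $Y$ if $X'\cup Y$ is a stable model of $\mathit{trans}(\Pi)$.
Paths may repeat states and may have length~0.
A \emph{past} of a state is a path that ends in it, and a \emph{future} is a path that starts in it.

We write $\Psi$ for the completion and loop nogoods of $\mathit{trans}(\Pi)$, with the empty body simplified away as in~\cite{rss}.
Besides the atoms, they use one variable for each nonempty body of a normal or choice rule.
A fact $a\leftarrow$ contributes $\{\F a\}$, a choice rule with empty body contributes nothing, and an integrity constraint contributes the nogood of its body literals.
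The set $\Psi[i]$ results from replacing $a$, $a'$ and each body variable $B$ by $a_i$, $a_{i-1}$ and a separate variable $B_i$.
We put $\Psi[i,j]=\Psi[i]\cup\dots\cup\Psi[j]$ and
\[
\D[p,q]=\{a_i\mid p\le i\le q\}\cup\{B_i\mid p<i\le q\}.
\]
We identify a path $(X_p,\dots,X_q)$ with the total assignment over $\D[p,q]$ in which $a_i$ is true iff $a\in X_i$, and $B_i$ is true iff $B$ holds in $X_{i-1}'\cup X_i$.
The nogood characterization of stable models~\cite{gkns}, \cite[Theorem~1]{rss}, applied to each step, gives the following.

\begin{fact}\label{fact:paths}
The solutions of $\Psi[p+1,q]$ over $\D[p,q]$ are exactly the paths $(X_p,\dots,X_q)$.
\end{fact}

A \emph{temporal problem} $(\Pi,I,F)$ adds partial assignments $I$ and $F$ over $\A$.
A \emph{plan} is a path $(X_0,\dots,X_n)$ with $n\ge1$ such that $X_0$ is consistent with $I$ and $X_n$ with $F$.
The \emph{shift} $\sh\delta t$ adds the integer $t$ to all time indices in $\delta$.
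A nogood \emph{generalizes} if none of its shifts is contained in a plan.
Equivalently, for every $n\ge1$, all its shifts over $\D[0,n]$ are entailed by $\Psi[1,n]$ together with the unit nogoods that enforce $I$ at step $0$ and $F$ at step $n$.
For $F=\emptyset$ this is the conclusion of~\cite[Theorem~6]{rss}.

\paragraph{The solver.}
We use the conflict-driven algorithm described in~\cite[Section~3]{rss}, with a free choice of learning scheme.
A \emph{run} on $\Delta$ maintains a sequence of literals, the \emph{trail}, and a set of learned nogoods.
It applies unit propagation, in any order, to $\Delta$ and the learned nogoods.
Only when the trail is closed for all of them may it \emph{decide} an arbitrary unassigned literal, which starts a new \emph{level}.
A violated nogood is a \emph{conflict}.
At a conflict on a positive level, the solver learns a nogood that is entailed by $\Delta$, is contained in the trail, and has exactly one literal of the current level.
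It then returns to the highest level of the other literals, or to level~0 if there are none.
Any method of choosing such a nogood is an \emph{asserting scheme}.

Two standard schemes~\cite{zhang} start from the violated nogood and repeatedly resolve away its latest propagated literal, using the reason of that literal.
\emph{First-UIP} stops as soon as one literal of the current level is left.
The \emph{decision scheme} stops when only decisions are left.

A run may restart, delete learned nogoods, or be stopped at any time.
If it does none of these, it ends after finitely many steps with a solution or a conflict on level~0.
If such a conflict occurs after some decision has been made, we count the empty nogood as learned.
This convention matters only when $\Delta$ has no solution.
Solving under assumptions amounts to deciding them first.
As in~\cite{rss}, learned nogoods are meant to be shared between different initial and final situations, so we consider all runs, whatever their assumptions.
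Note that the model propagates loop nogoods like all others and includes no preprocessing.

\section{Resolvents and learned nogoods}\label{sec:learn}

We say that $\Pi$ is \emph{internal wrt $(I,F)$} if every state on a plan has pasts and futures of all lengths.
For $F=\emptyset$ this is internality wrt $I$ in the sense of~\cite{rss}.
There a state is \emph{initial} if it is consistent with $I$ and has a successor.
Every initial state must be reachable from a cycle, and every state reachable from an initial one must have a predecessor and a successor.
The two formulations agree because the graph is finite.
Taking $F$ into account already relaxes the condition, since it disregards dead ends that lie on no plan.
For resolvents, no further relaxation is possible.

\begin{proposition}\label{prop:resolvents}
Let $(\Pi,I,F)$ be a temporal problem.
All resolvents of all sets $\Psi[1,m]$ generalize iff $\Pi$ is internal wrt $(I,F)$.
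\end{proposition}

To go further we must separate learned nogoods from resolvents.
A nogood $\delta$ is \emph{absorbed} by $\Delta$ if every assignment that is closed for $\Delta$ is closed for $\delta$ (compare~\cite{aft}).
Otherwise we call it \emph{open} for $\Delta$.
So $\delta$ is open iff some closed assignment makes none of its literals false and leaves at most one unassigned.
Subsets of open nogoods are open, and an open nogood has no complementary pair.

\begin{proposition}\label{prop:learn}
Let $\Delta$ be a finite set of nogoods.
\begin{enumerate}
\item[(a)] Every nogood learned in a run on $\Delta$ is entailed by $\Delta$ and open for $\Delta$.
\item[(b)] If $\pi$ is a subset-minimal nogood entailed by $\Delta$ and is open for $\Delta$, then some run with the decision scheme learns $\pi$, without restarts or deletions.
\end{enumerate}
\end{proposition}

Part~(a) is the observation of~\cite{pd} that asserting clauses are empowering.
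For part~(b) it is not enough that the solver eventually absorbs $\pi$, since it might do so by learning other nogoods, all of which generalize.
We force it to learn $\pi$ itself by taking all decisions but one from a single solution.

\section{When do all learned nogoods generalize?}\label{sec:main}

A \emph{segment on $[p,q]$} is a path $(X_p,\dots,X_q)$ that occurs, up to a shift, as a consecutive part of a plan.
Let $m\ge1$ and let $P$ be a segment on $[p,q]\subseteq[0,m]$.
A \emph{replay} of $P$ at horizon $m$ proceeds as follows, using only the nogoods of $\Psi[1,m]$.
\begin{enumerate}
\item Apply unit propagation to the empty trail. If this gives a conflict, there is no replay at horizon $m$.
\item While there is no conflict and some literal of $P$ is unassigned, decide any such literal and apply unit propagation.
\end{enumerate}
Propagation may make some literals of $P$ false, and these are skipped.
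If no conflict occurs, the replay assigns all of $\D[p,q]$, and so produces a path $(Z_p,\dots,Z_q)$ that may differ from $P$.
The replay \emph{succeeds} if
\begin{enumerate}
\item[(i)] it meets no conflict, and
\item[(ii)] $Z_p$ has a past of length $p$ and $Z_q$ has a future of length $m-q$.
\end{enumerate}
The program $\Pi$ is \emph{weakly internal wrt $(I,F)$} if all replays of all segments succeed.
This definition involves no learning and no backtracking.

If $\Pi$ is internal wrt $(I,F)$, then $P$ extends to a solution of $\Psi[1,m]$.
By Fact~\ref{fact:closed}, every replay stays inside this solution and succeeds.
So internal programs are weakly internal.

\begin{example}
Take the initial state $\emptyset$ of Section~\ref{sec:example} as a segment on $[1,1]$, with $m=1$.
For $\Pi_1$, propagation first derives $\T c_1$.
Every replay then ends in the state $\{c\}$, which has the predecessor $\emptyset$, and succeeds.
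For $\Pi_2$, the replay that begins by deciding $\F c_1$ meets a conflict.
\end{example}

\begin{theorem}\label{thm:main}
For every temporal problem $(\Pi,I,F)$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Pi$ is weakly internal wrt $(I,F)$.
\item[(2)] For all $m\ge1$, every nogood learned in a run on $\Psi[1,m]$, with any asserting scheme, generalizes.
\item[(3)] Statement (2) holds for the runs that use the decision scheme and no restarts or deletions.
\item[(4)] For all $m\ge1$, every nogood that is entailed by and open for $\Psi[1,m]$ generalizes.
\end{enumerate}
\end{theorem}

The theorem applies to a natural class of encodings that are not internal.
Let $O\subseteq\A$ be a set of actions.
We say that $(\Pi,I)$ \emph{allows idle steps} if every initial state is disjoint from $O$ and has an edge to itself, and every state on a plan of $(\Pi,I,\emptyset)$ has a successor disjoint from $O$.
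Idle steps are the means by which planning encodings are made internal in~\cite{rss}.
Given \emph{release times} $\rho:O\to[1,k]$ with $k\ge1$, let $\Pi^\rho$ extend $\Pi$ by fresh atoms $c^1,\dots,c^k$ and the rules
\[
c^1\leftarrow,\qquad
c^{j+1}\leftarrow (c^j)'\quad(1\le j<k),\qquad
\bot\leftarrow o,\neg c^{\rho(o)}\quad(o\in O).
\]
Let $I^\rho=I\cup\{\F c^1,\dots,\F c^k\}$.
The clock advances even in idle steps, and this destroys internality.

\begin{proposition}\label{prop:release}
If $(\Pi,I)$ allows idle steps and has an initial state, then $\Pi^\rho$ is weakly internal, but not internal, wrt $(I^\rho,\emptyset)$.
\end{proposition}

No assumption is made about the strength of propagation in $\Pi$, so the underlying planning problem can be arbitrarily hard.
The program $\Pi_1$ is an instance with $k=2$, which proves the claim made in Section~\ref{sec:example}.

\section{The complexity of weak internality}\label{sec:complexity}

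Statement~(2) of Theorem~\ref{thm:main} ranges over infinitely many horizons and over runs with arbitrarily many conflicts.
A failing replay is a much simpler object, and it can be checked one time step after another.
As a result, the exact condition has the same complexity as the earlier sufficient one.

\begin{theorem}\label{thm:pspace}
Deciding whether $\Pi$ is weakly internal wrt $(I,F)$ is PSPACE-complete, and so is deciding whether it is internal wrt $(I,F)$.
Hardness holds for $F=\emptyset$, and also for the question whether all nogoods learned with First-UIP generalize.
If $\Pi$ has $k$ atoms and is not weakly internal wrt $(I,F)$, then the decision scheme can learn a nogood that does not generalize at a horizon of at most $2^{O(k\log k)}$.
\end{theorem}

\section{From single runs to multi-shot solving}\label{sec:multi}

In the multi-shot experiments of~\cite{rss}, copies of learned nogoods are added to later solver calls, which then learn from them.
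We model this by a \emph{session}, that is, a finite sequence of runs.
Each of them is a run on some $\Psi[1,m]\cup L$, where $L$ is a set of shifts over $\D[0,m]$ of nogoods learned in earlier runs.
Theorem~\ref{thm:main} does not cover sessions, because $\Psi[1,m]$ need not entail $L$.
The following criterion does.

\begin{proposition}\label{prop:invariant}
Let $\K$ be a family of finite assignments that is closed under subsets and shifts and contains all plans of $(\Pi,I,F)$.
Suppose that, for all $m\ge1$, every $\delta\in\K$ over $\D[0,m]$ that is open for $\Psi[1,m]$ is contained in a solution of $\Psi[1,m]$ that belongs to $\K$.
Then every nogood learned in a session generalizes.
\end{proposition}

\begin{corollary}\label{cor:sessions}
Every nogood learned in a session generalizes in each of these cases:
\begin{enumerate}
\item[(a)] $\Pi$ is internal wrt $(I,F)$;
\item[(b)] $I=F=\emptyset$ and $\Pi$ is weakly internal wrt $(I,F)$;
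\item[(c)] the problem is $(\Pi^\rho,I^\rho,\emptyset)$ as in Proposition~\ref{prop:release}.
\end{enumerate}
\end{corollary}

For sessions, however, no decidable condition is both necessary and sufficient.

\begin{theorem}\label{thm:undecidable}
It is undecidable, given $(\Pi,I,\emptyset)$, whether every nogood learned in a session generalizes.
This holds for First-UIP, for the decision scheme, and for the class of all asserting schemes, even if $\Pi$ has only integrity constraints and choice rules with empty bodies.
\end{theorem}

In the proof, a learned nogood is moved back and forth between the two ends of the horizon.
Each move lets the solver undo one step of a cellular automaton.
Since weak internality is decidable, and is necessary for sessions with the decision scheme, it follows that it is not always sufficient for sessions.

\section{Conclusion}\label{sec:conclusion}

Internality is the exact condition for generalizing all resolvents.
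For the nogoods learned in single runs with arbitrary asserting schemes, the exact condition is weak internality, which is strictly weaker and is also PSPACE-complete.
When copied nogoods feed later learning, the question becomes undecidable.
We leave open an exact condition for single runs restricted to First-UIP.
For that case we have shown that weak internality is sufficient and that the question is PSPACE-hard.

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:segment}
A nogood $\delta$ over $\D[0,m]$ fails to generalize iff it is contained in a segment on some $[p,q]\subseteq[0,m]$.
\end{lemma}
\begin{proof}
A subset of a segment has a shift inside a plan.
Conversely, let $\sh\delta t$ be contained in a plan of length $n$, where we take $t=0$ if $\delta$ is empty.
Shift the plan by $-t$ and restrict it to the nonempty interval $[0,m]\cap[-t,n-t]$.
This segment contains $\delta$.
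\end{proof}

\subsection*{Proof of Proposition~\ref{prop:resolvents}}

If $\Pi$ is internal wrt $(I,F)$, every segment on $[p,q]\subseteq[0,m]$ extends to a solution of $\Psi[1,m]$.
It therefore contains no resolvent, and Lemma~\ref{lem:segment} applies.
This is the argument of~\cite{rss}.

Conversely, suppose that a state $X$ on a plan has no past of some length $m\ge1$.
Then $\Psi[1,m]$ entails
\[
\delta=\{\T a_m\mid a\in X\}\cup\{\F a_m\mid a\in\A\setminus X\}.
\]
By Lee's theorem~\cite{lee}, every entailed nogood without a complementary pair has a subset that is a resolvent.
Such a subset of $\delta$ does not generalize.
If $X$ has no future of length $m$, argue in the same way with $X$ placed at step~0. \qed

\subsection*{Proof of Proposition~\ref{prop:learn}}

(a) Entailment holds by definition.
Let $\delta$ be learned on a positive level, and let $Q$ be the part of the trail before the decision of that level.
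Then $Q$ is closed for $\Delta$, one literal of $\delta$ is unassigned under $Q$, and the others are true.
If the empty nogood is learned, the closed trail before the first decision shows that it is open.

(b) Let $Q$ be closed for $\Delta$ but not for $\pi$.
If $\pi=\emptyset$, then $\Delta$ has no solution.
By Fact~\ref{fact:closed}, the initial propagation meets no conflict, and its result is not total.
So a complete run makes a decision and later ends with a conflict on level~0.

Now let $\pi\ne\emptyset$.
Choose $\sigma\in\pi$ with $\pi\setminus\{\sigma\}\subseteq Q$ and $\overline\sigma\notin Q$.
By minimality, some solution $M$ of $\Delta$ contains $\pi\setminus\{\sigma\}$.
Since $\pi$ is entailed, $\sigma\notin M$.

The run first decides the literals of $\pi\setminus\{\sigma\}$, skipping those that are already true.
By Fact~\ref{fact:closed}, its trail stays inside $Q\cap M$ and there is no conflict.
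In particular, $\sigma$ remains unassigned.
The run then decides $\sigma$, say on level $k\ge1$.
From there on it decides only literals of $M$, which is possible whenever some variable is unassigned.

Consider a conflict on a level above $k$.
The learned nogood consists of decisions, and it is not a subset of $M$ because it is entailed.
Hence it contains $\sigma$, the only decision outside $M$, and the solver returns to a level of at least $k$.
So $\pi$ stays on the trail until a conflict occurs on level $k$.
Such a conflict must occur, because the run is finite and no solution contains $\pi$.
The nogood learned there is entailed and consists of decisions of levels at most $k$, all of which belong to $\pi$.
By minimality it equals $\pi$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:learn}(a) gives (4)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(4).
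Let $\delta$ be entailed and open, and let $\pi\subseteq\delta$ be a minimal entailed nogood.
Then $\pi$ is open.
By Proposition~\ref{prop:learn}(b) and~(3), it generalizes.
Hence so does its superset $\delta$.

(4)$\Rightarrow$(1).
Let $\delta$ be the set of decisions of a replay of a segment $P$ at horizon $m$.
The trail before the last decision shows that $\delta$ is open.
If there is no decision, the result of the initial propagation shows this.
Since $\delta\subseteq P$, it does not generalize.
By~(4) it is therefore contained in a solution $S$ of $\Psi[1,m]$.
By Fact~\ref{fact:closed}, the replay stays inside $S$ and meets no conflict.
By Fact~\ref{fact:paths}, $S$ supplies the required past of $Z_p$ and future of $Z_q$.

(1)$\Rightarrow$(4).
Suppose that $\delta$ is open for $\Psi[1,m]$ and does not generalize.
We show that it is not entailed.
By Lemma~\ref{lem:segment}, $\delta$ is contained in a segment $P$ on some $[p,q]\subseteq[0,m]$.
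Let $Q$ be closed for $\Psi[1,m]$ but not for $\delta$.
The initial propagation stays inside $Q$, so replays exist.

Begin a replay of $P$ by deciding the literals of $\delta\cap Q$, skipping those that are already true.
The trail stays inside $Q$.
At most one literal of $\delta$ is outside $Q$.
It is unassigned under $Q$, and hence on the trail, so we can decide it next.
Complete the replay arbitrarily.
By~(1) it succeeds, and so it produces a path on $[p,q]$ that contains $\delta$ and extends to a path on $[0,m]$.
The latter is a solution of $\Psi[1,m]$ containing $\delta$. \qed

\subsection*{Proof of Proposition~\ref{prop:release}}

An initial state $X$ of $\Pi$ has an edge to $X\cup\{c^1\}$ in the graph of $\Pi^\rho$, so it lies on a plan.
It has no predecessor there, because it lacks $c^1$.
Thus $\Pi^\rho$ is not internal.

Let $\Psi$ and the segments now refer to $(\Pi^\rho,I^\rho,\emptyset)$.
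We prove the following claim, which implies statement~(4) of Theorem~\ref{thm:main}:
\begin{quote}
$(*)$ If $\delta$ is open for $\Psi[1,m]$ and does not generalize, then $\delta$ is contained in a segment on $[0,m]$.
\end{quote}
Take a segment $P\supseteq\delta$ on $[p,q]\subseteq[0,m]$, cut from a plan that is placed on $[d,d+n]$.
In this plan, $c^j$ holds at step $i$ iff $j\le i-d$.
Let $e=\min(d,0)$.
Remove the clock atoms from the plan and prepend $d-e$ copies of its first state.
If necessary, append states without actions until step $m$ is reached.
Both operations are possible because $(\Pi,I)$ allows idle steps.
Finally, make $c^j$ true at step $i$ iff $j\le i-e$.

The new steps have no actions, and on the old steps the clock has only advanced.
So the release times are respected, and we have a plan placed from step $e$ on.
Let $S$ be its restriction to $\D[0,m]$.
If $d\le0$, then $P\subseteq S$.
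If $d>0$, then $P$ and $S$ can differ only on atoms $c^j_i$ and body variables $\{(c^j)'\}_{i+1}$ with $j\le i$, all of which are true in $S$.
Unit propagation along the clock rules derives these literals from the empty trail.
Hence they belong to every closed assignment, and the open nogood $\delta$ contains none of their complements.
Therefore $\delta\subseteq S$. \qed

\subsection*{Proof of Theorem~\ref{thm:pspace}}

\emph{Membership.}
Let $k=|\A|$.
Edges of the transition graph can be tested in polynomial time, and the nogoods of $\Psi$ can be enumerated in polynomial space.
A path of length $2^k$ repeats a state.
Hence a state has a past of length $p$ iff it has one of length $\min(p,2^k)$, and likewise for futures.
These tests, and the test whether a state lies on a plan, take polynomial space by Savitch's theorem.
This places internality in PSPACE.

For weak internality, define a \emph{witness} to consist of
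\begin{itemize}
\item a horizon $m$, a segment $P$ on $[p,q]\subseteq[0,m]$, and a nogood $\delta\subseteq P$;
\item an assignment $Q$ that is closed for $\Psi[1,m]$ but not for $\delta$;
\item a linearly ordered assignment $R$, each literal of which belongs to $\delta$ or has a reason in $\Psi[1,m]$ whose other literals occur earlier in $R$.
\end{itemize}
We require that $R$ violates a nogood of $\Psi[1,m]$, or assigns to step $p$ a complete state without a past of length $p$, or assigns to step $q$ a complete state without a future of length $m-q$.

A failing replay gives a witness, with its decisions as $\delta$ and its trail as $R$.
Conversely, given a witness, every solution that contains $\delta$ would contain $R$, which is impossible.
So $\delta$ is entailed and open and does not generalize.
By Theorem~\ref{thm:main}, a witness exists iff $\Pi$ is not weakly internal.

A nondeterministic algorithm reads a witness in stages $i=1,2,\dots$, guessing when $p$, $q$ and $m$ are reached.
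In stage $i$ it guesses the restrictions of $P$, $\delta$, $Q$ and $R$ to $\D[i-1,i]$, including the order of $R$.
These must agree with the previous stage on the atoms of step $i-1$.
It makes the following checks.
\begin{itemize}
\item $P$ is a path whose first and last states lie on plans. This is equivalent to being a segment.
\item $Q$ is closed for $\Psi[i]$, $\delta\subseteq P$, and no literal of $\delta$ is false under $Q$. One bit ensures that at most one is unassigned overall.
\item Every literal of $R\setminus\delta$ receives a reason in one of the at most two stages in which its variable occurs. This takes one flag per atom.
\item The requirement on $R$ holds. This takes a stored state and a counter that stops at $2^k$.
\end{itemize}
The local orders always extend to one linear order of $R$.
Indeed, $\D[i,i+1]$ meets $\D[0,i]$ only in the atoms of step $i$, where the orders agree, so the new literals can be inserted into the order built so far.
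Thus the algorithm accepts iff a witness exists.
It uses polynomial space, and membership follows from Savitch's theorem and the closure of PSPACE under complement.

Only $O(k\log k)$ bits are kept between stages.
A shortest accepting computation does not repeat their value, so it describes a witness with $m\le2^{O(k\log k)}$.
By Proposition~\ref{prop:learn}(b), the decision scheme can learn a subset of $\delta$ at this horizon.

\smallskip\noindent\emph{Hardness.}
Solvability of propositional STRIPS instances is PSPACE-complete~\cite{byl}.
Given an instance, take as atoms its fluents, its actions, and two new atoms $e$ and $y$, each with a choice rule with empty body.
Polynomially many integrity constraints express the following.
At most one action occurs in a step.
Its preconditions hold in the previous state and its effects in the current one.
A fluent changes only if an action with that effect occurs.
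The atom $e$ holds only if the goal holds.
Finally, add $\bot\leftarrow e',y$ and $\bot\leftarrow e',\neg y$.
Let $I$ fix the initial fluents and make all other atoms false, and let $F=\emptyset$.
The initial state has an edge to itself.

If the instance is unsolvable, no reachable state contains $e$.
Every reachable state then has an idle successor, so $\Pi$ is internal.
Hence it is weakly internal and all learned nogoods generalize.

If the instance is solvable, some plan ends in a state containing $e$.
The set $\Psi[1,1]$ has a solution, and $e_0$ and $y_1$ occur in it only in $\{\T e_0,\T y_1\}$ and $\{\T e_0,\F y_1\}$.
So the initial propagation meets no conflict and leaves both unassigned.
After deciding $\T e_0$, First-UIP learns $\{\T e_0\}$, which does not generalize.
Thus all three properties in the theorem fail. \qed

\subsection*{Proofs of Proposition~\ref{prop:invariant} and Corollary~\ref{cor:sessions}}

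We show by induction on the runs of a session that no learned nogood belongs to $\K$.
Let $\delta$ be learned in a run on $\Psi[1,m]\cup L$.
By the induction hypothesis and closure under shifts, $L\cap\K=\emptyset$.
By Proposition~\ref{prop:learn}(a), $\delta$ is entailed by $\Psi[1,m]\cup L$ and open for it, and hence also open for $\Psi[1,m]$.
If $\delta$ were in $\K$, some solution $S\in\K$ of $\Psi[1,m]$ would contain it.
All subsets of $S$ are in $\K$, so $S$ would violate no member of $L$.
This contradicts the entailment.
Since every nogood that does not generalize belongs to $\K$, the proposition follows.

For case~(a) of the corollary, let $\K$ consist of the finite subsets of paths that are infinite in both directions.
It contains all plans because the graph is finite, and the restriction of such a path to $\D[0,m]$ is a solution in $\K$.
For (b) and~(c), let $\K$ consist of the subsets of shifted plans.
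In case~(b), an open member of $\K$ is not entailed, by Theorem~\ref{thm:main}, and every solution of $\Psi[1,m]$ is a plan.
In case~(c), the hypothesis of the proposition is claim~$(*)$. \qed

\subsection*{Proof of Theorem~\ref{thm:undecidable}}

We need the known fact that resolution without merging preserves absorption (see~\cite{merge}).

\begin{lemma}\label{lem:merge}
Let $\varepsilon_1\cup\{\sigma\}$ and $\varepsilon_2\cup\{\overline\sigma\}$ be absorbed, where $\varepsilon_1$, $\varepsilon_2$ and $\{\sigma\}$ have pairwise disjoint variables.
Then $\varepsilon_1\cup\varepsilon_2$ is absorbed.
\end{lemma}
\begin{proof}
Let $Q$ be closed.
If $\sigma$ is true under $Q$, then $Q$ is closed for $\varepsilon_1$, and if $\sigma$ is false, it is closed for $\varepsilon_2$.
Otherwise each of $\varepsilon_1$ and $\varepsilon_2$ has a literal that is false or unassigned, and these two literals are distinct.
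\end{proof}

A \emph{trellis automaton} consists of a finite set $\Gamma$, subsets $\Gamma_0$ and $\Gamma_{\mathrm{acc}}$ of input and accepting letters, and a map $f:\Gamma^2\to\Gamma$.
For a sequence $w$ of input letters, put
\[
w(i,0)=w_i,\qquad w(i,t+1)=f\bigl(w(i-1,t),w(i,t)\bigr).
\]
The value $w(i,t)$ depends only on $w_{i-t},\dots,w_i$.
A word $w_1\dots w_n$ is accepted if $w(n,n-1)\in\Gamma_{\mathrm{acc}}$.
It is undecidable whether a trellis automaton accepts some word~\cite{cgs}.

\paragraph{The program.}
The atoms are five flags $h,g,z,\ell,r$ and the \emph{symbols} $[x,\tau]$, with $x\in\Gamma$ and a \emph{stamp} $\tau\in\mathbb Z_4$.
Cyclic stamps are a standard device in asynchronous simulations of cellular automata~\cite{nak}.
The \emph{parity} of a symbol is that of its stamp.
The \emph{input symbols} are the $[x,0]$ with $x\in\Gamma_0$.
Write $H^0=\T h$ and $H^1=\F h$.
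Every atom has a choice rule with empty body, and the integrity constraints are chosen so that $\Psi$ consists of the following nogoods:
\[
\begin{array}{lll}
\text{(N1)}&\{\T s,\T u\}&\text{for distinct symbols $s,u$ of equal parity,}\\
\text{(N2)}&\{\T s',\T u\}&\text{for symbols whose stamps differ by 2,}\\
\text{(N3)}&\{H^{\tau\bmod2},\T[x,\tau]',\T[y,\tau],\F[f(x,y),\tau+1]\}&\text{for all $x,y,\tau$,}\\
\text{(N4)}&\{\T h',\F h\},\ \{\F h',\T h\},\\
\text{(N5)}&\{\F h',\T\ell\},\ \{\T r',\T h\},\\
\text{(N6)}&\{\T\ell',\F g\},\ \{\T g',\F g\},\\
\text{(N7)}&\{\T[x,\tau],\T r,\T g,\T h\}&\text{for $x\in\Gamma_{\mathrm{acc}}$ and all $\tau$,}\\
\text{(N8)}&\{\T z',\F z\},\ \{\T z,\T s\}&\text{for non-input symbols $s$.}
\end{array}
\]
The assignment $I$ makes $z$ true and all symbols false.
We show that if some word is accepted, then First-UIP and the decision scheme both have a session that learns a nogood that does not generalize.
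If no word is accepted, we show that no asserting scheme has such a session.

\paragraph{Case 1: some word $w_1\dots w_n$ is accepted.}
For $0\le t<n$ let
\[
Y_t=\{[w(i,t),t\bmod4]_i\mid t<i\le n\},\qquad
\delta_t=\{\T\ell_0,\T r_n\}\cup\{\T s\mid s\in Y_t\}.
\]
The nogood $\delta_0$ does not generalize.
It is contained in the plan of length $n$ that has the symbols $Y_0$, with $z$ everywhere, $h$ nowhere, $\ell$ only at step $0$, $r$ only at step $n$, and $g$ at steps $1,\dots,n$.

For $t=n-1,\dots,0$ in turn, we describe a run at horizon $m=n+1$ that learns a shift of $\delta_t$.
If $t=n-1$ or $t$ is even, put $d=1$ and $\mu=\T\ell_1$.
Otherwise put $d=0$ and $\mu=\T r_n$.
The run uses $\Psi[1,m]$ and, if $t<n-1$, the nogood $\sh{\delta_{t+1}}d$.
It decides the literals of $\sh{\delta_t}d$, with $\mu$ last.

To see that this is possible, let $Q$ consist of $\sh{\delta_t}d\setminus\{\mu\}$, the $\F$-literals of all other timed symbols with the parity of $t$, all $\F z_i$, and, if $d=0$, all $\T g_i$ with $i\ge1$.
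Then $Q$ is closed:
\begin{itemize}
\item Each instance of (N1), (N2) and (N6) has a false literal or two unassigned ones.
\item Each instance of (N3) has an unassigned $h$-literal and an unassigned symbol.
\item In (N4) and (N5) both literals are unassigned, since $\ell_0$ and $r_m$ do not occur there.
\item In (N7), $h$ is unassigned, and so is $g$ if $d=1$ and $r$ if $d=0$.
\item Each instance of (N8) has a false literal.
\item In $\sh{\delta_{t+1}}d$, the literal $\mu$ and all symbols are unassigned.
\end{itemize}
So until $\mu$ is decided, the trail stays inside $Q$ and there is no conflict.
Moreover, no literal of $\sh{\delta_t}d$ is obtained by propagation.
The literals $\F\ell_i$ and $\F r_i$ occur in no nogood, and $\F$-literals of symbols occur only in (N3), together with an unassigned $h$-literal.

If $t=n-1$, then after $\mu$ the run propagates $\T h_0,\dots,\T h_m$ by (N5) and (N4), and $\T g_2,\dots,\T g_m$ by (N6).
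This violates (N7) at step $m$.
The two chains of reasons share only $\mu$, so First-UIP resolves both back to $\mu$ and learns $\sh{\delta_t}d$.

If $t<n-1$, then after $\mu$ the run propagates $H^{t\bmod2}$ to all steps by (N5) and (N4), and then the symbols of $\sh{Y_{t+1}}d$ by (N3).
This violates $\sh{\delta_{t+1}}d$.
That nogood contains $\mu$, so First-UIP resolves away all other literals of the current level.
The literals of lower levels in the reasons are exactly the symbols of $\sh{Y_t}d$.
Again the result is $\sh{\delta_t}d$.

In neither case is another nogood violated earlier.
The true symbols respect (N1) and (N2).
For (N3), there is only one true symbol in the first case, and in the second the symbols that (N3) can derive are never false.
The value of $h$ respects (N4) and (N5), and no $\F g_i$ or $\T z_i$ is on the trail.
Finally, (N7) needs $\T r$, $\T g$ and $\T h$ at one step, which happens only at the conflict of the first case.

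All literals of the learned nogoods are decisions, so the decision scheme gives the same results.
The last run learns a shift of $\delta_0$.

\paragraph{Case 2: no word is accepted.}
Call a finite set $Y$ of timed symbols \emph{genuine} if its members can be given \emph{ages} in $\mathbb N$ such that:
\begin{enumerate}
\item[(G1)] the ages of members at equal or adjacent steps differ by at most 1;
\item[(G2)] for each maximal interval $J$ of steps that all carry a member of $Y$, there is a $w:\mathbb Z\to\Gamma_0$ such that every member of age $t$ at a step $i\in J$ equals $[w(i,t),t\bmod4]_i$.
\end{enumerate}
Subsets and shifts of genuine sets are genuine.
Since no word is accepted, a genuine set contains no accepting letter.
Say that two timed symbols \emph{clash} if they form an instance of (N1) or (N2).
In a genuine set, members of equal parity at equal or adjacent steps have equal ages.
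So they have the same stamp, and at equal steps they coincide.
Hence a genuine set has no clashes.

Let $\K$ consist of the subsets of those finite paths, on any interval, whose set of true symbols is genuine.
By $I$, (N8) and (N1), a plan carries only input symbols, at most one per step.
Giving them age~0 shows that all plans are in $\K$.
We verify the remaining hypothesis of Proposition~\ref{prop:invariant}.
Let $\delta$ over $\D[0,m]$ be open for $\Psi[1,m]$ and contained in a path $P$ with a genuine set of symbols.
Then $Y=\{s_i\mid\T s_i\in\delta,\ s\text{ a symbol}\}$ is genuine, and $\delta$ has no absorbed subset.

The literals $\T h_i$, and $\T\ell_i$ for $i\ge1$, are said to \emph{select} parity~0.
The literals $\F h_i$, and $\T r_i$ for $i<m$, select parity~1.
Members of $\Psi[1,m]$ are absorbed.
Applying Lemma~\ref{lem:merge} along the chains (N4)--(N6) and (N8), we find that the following nogoods are absorbed as well:
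\begin{enumerate}
\item[(A1)] every pair of literals that select different parities;
\item[(A2)] $\{\T\ell_i,\F g_j\}$, $\{\T g_i,\F g_j\}$ and $\{\T z_i,\F z_j\}$ for $i<j$;
\item[(A3)] $\{\T z_i,\T s_j\}$ for $i\le j$, $j\ge1$ and a non-input symbol $s$.
\end{enumerate}
If some literal of $\delta$ selects a parity, let $b$ be that parity, which is unique by (A1).
Otherwise choose $b$ such that $H^b$ holds on $P$, where $h$ is constant by (N4).

Consider an instance $\{H^b_i,\T u_{i-1},\T v_i,\F s_i\}$ of (N3) with $u_{i-1},v_i\in Y$.
We call $s_i$ its \emph{head} and $u_{i-1},v_i$ its \emph{premises}.
A literal $\beta$ \emph{blocks} $s_i$ if it is $\F s_i$, or it is the $\T$-literal of a symbol that clashes with $s_i$, or $s$ is not an input symbol and $\beta=\T z_j$ with $j\le i$.
We claim that no $\beta\in\delta$ blocks a head.
If $b$ was taken from $P$, then $\T s_i\in P$ by (N3), so $\beta\notin P$ by (N1), (N2) and (N8).
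If $b$ is selected by $\alpha\in\delta$, use (A1) to replace $H^b_i$ by $\alpha$ in the instance, unless they are equal.
Then use (N1), (N2) or (A3) to replace $\F s_i$ by $\beta$, unless they are equal.
Lemma~\ref{lem:merge} applies to both resolution steps, because a symbol that clashes with $s_i$ has parity $1-b$ and so is not a premise.
Thus $\{\alpha,\T u_{i-1},\T v_i,\beta\}$ is absorbed and cannot be a subset of $\delta$.
This proves the claim.

Let $Y^+$ be $Y$ together with all heads of these instances.
We show that $Y^+$ is genuine.
It occupies the same steps as $Y$.
The two premises of a head $s_i\notin Y$ have a common age $t$, and we give $s_i$ the age $t+1$.
This satisfies (G2).
A member of $Y$ at step $i-1$, $i$ or $i+1$ has age $t-1$, $t$ or $t+1$, by (G1) for the premise at step $i$.
With age $t-1$ it would clash with $s_i$, which the claim excludes.
Two new heads at equal or adjacent steps have equal ages, because the premises at their own steps do.
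So (G1) holds too.

Define a total assignment $S$ over $\D[0,m]$ as follows.
\begin{itemize}
\item The true symbols are those of $Y^+$, and $H^b$ holds at all steps.
\item The flags $\ell$ and $r$ are true exactly where $\delta$ makes them true.
\item $g_j$ is true iff $\T g_i\in\delta$ for some $i\le j$ or $\T\ell_i\in\delta$ for some $i<j$.
\item $z_j$ is true iff $\T z_i\in\delta$ for some $i\le j$.
\end{itemize}
Then $\delta\subseteq S$, by the choice of $b$, by (A2), and by the claim.
The assignment $S$ respects (N1), (N2) and (N7) because $Y^+$ is genuine.
It respects (N3) because all members of $Y^+$ with parity $b$ lie in $Y$.
It respects (N4)--(N6) by construction, and (N8) by construction, (A3) and the claim.
So $S$ is a solution of $\Psi[1,m]$ that belongs to $\K$.
By Proposition~\ref{prop:invariant}, every nogood learned in any session generalizes. \qed

\end{document}
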